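# Multiscale support vector regression on bounded domains: sharp regularization and robustness to outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the multiscale support vector regression (SVR) algorithm of Xu, Lu and Zhong on a bounded Lipschitz domain in $\mathbb R^d$. The kernel is compactly supported and of Sobolev order $\tau$. The data sets are quasi-uniform, their fill distances $h_k$ decrease by a sufficiently small fixed ratio, and the support radii are a sufficiently large multiple of $h_k$. The known convergence theorem uses regularization parameters that decay like $h_k^d$, and it loses part of the Sobolev order. For exact data from a ball of $H^\beta$ and zero cut-off, we show that the parameters may instead grow like a small multiple of $h_k^{-(\beta-d/2)}$, and that any faster geometric growth destroys convergence. The $L^2$ error has the optimal order $h_n^\beta$ for $d/2<\beta\le\tau+\rho$, with a small $\rho>0$. At the critical growth the algorithm is robust: it keeps the optimal uniform order $h_n^{\beta-d/2}$ when, at every level, a fixed fraction $\theta<1/2$ of the data in each small group of neighbouring sites is arbitrary. The bound $1/2$ cannot be raised, and with any slower geometric growth a single outlier destroys this order.

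**Keywords:** multiscale analysis; support vector regression; radial basis functions; outliers

**AMS Subject Classifications:** 41A25; 65D12; 46E35

## 1. Introduction

Compactly supported radial basis functions (RBFs) lead to sparse and well-conditioned systems when their support shrinks with the fill distance, but a single approximation of this kind does not converge. The residual correction scheme of Floater and Iske [1] restores convergence by combining several scales. Wendland [2] proved this on bounded domains. If the fill distances decrease by a ratio $\mu$, and the kernel and the target have Sobolev order $\tau$, his bound after $n$ levels is $C(C_1\mu^\tau)^n$. Recent work reduces $C_1$ and treats adaptive point selection [3], other Sobolev norms [4] and greedy levels [5]. These estimates retain a factor $C_1^n$, and hence a loss in the order; see [5, Theorem 4.7].

Building on the single-level analysis of Rieger and Zwicknagl [6], Xu, Lu and Zhong [7] introduced a multiscale SVR algorithm based on Vapnik's loss $|x|_\epsilon=\max\{|x|-\epsilon,0\}$. Their main result [7, Theorem 3.3] gives the $L^2$ bound $C(C_1\mu^\tau)^n$ for exact data from a target of small $H^\tau$ norm. It requires regularization parameters $\gamma_k\le\nu^{-\tau}h_k^d$, where $\nu h_k$ is the support radius. They also treat rough targets and uniformly bounded noise, and related schemes have been developed for ill-posed problems [8,9].

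A loss of linear growth should also protect against gross errors. This is well understood for $\ell^1$ decoding [10] and for Tikhonov regularization with impulsive noise [11]. For polynomial regression, a local majority of good samples yields uniform bounds [12]. We know of no such result for multiscale SVR. In fact, with the parameters of [7], one outlier can produce a uniform error of order $h_n^{-d}$ (Proposition 5.2).

In this paper we leave the algorithm unchanged and determine the correct order of $\gamma_k$. We work with quasi-uniform sets, a sufficiently small $\mu$, and targets in a ball of $H^\beta(\Omega)$, where $d/2<\beta\le\tau+\rho$. The number $\rho>0$ depends only on the domain, the kernel and the quasi-uniformity constant.

* For exact data and zero cut-off, $\gamma_k$ may be as large as a small multiple of $h_k^{-(\beta-d/2)}$, and the $L^2$ error is $O(h_n^\beta)$, without the factor $C_1^n$. Theorem 3.4 proves this and also covers bounded noise. Faster geometric growth of $\gamma_k$ prevents convergence (Proposition 5.1).
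* At this critical growth, and for sufficiently large $\nu$, the uniform error is $O(h_n^{\beta-d/2})$ even if a fraction $\theta<1/2$ of the data in each small group of sites, at every level, is arbitrary. This is our principal result, Theorem 4.4, which holds more generally for Hölder classes. Slower geometric growth does not give this order (Proposition 5.2).

The admissible $\mu$ may be smaller than in [7], and we do not compute $\rho$. The threshold for $\gamma_k$ is sharp in its order, but we do not determine the constant.

Both theorems use the stability of kernel interpolation slightly above the native space. We prove it by combining an identity of Kerzman and Stein [13] with an extrapolation argument of Šneĭberg's type [14]. Unlike the superconvergence conditions in [15], it requires no boundary conditions on the target. The robustness theorem also needs a localized nonlinear estimate for one SVR step.

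Section 2 fixes the notation and recalls the algorithm. Section 3 treats smooth and rough functions, and Section 4 treats outliers. Section 5 gives examples that show sharpness.

## 2. Preliminaries and algorithm

### 2.1. Kernels and Sobolev norms

Let $\Phi$ be real, even, continuous and supported in the closed unit ball. We assume that $m(\omega)=\int\Phi(x)e^{-ix\cdot\omega}dx$ satisfies
$$c_1(1+|\omega|^2)^{-\tau}\le m(\omega)\le c_2(1+|\omega|^2)^{-\tau},\qquad \tau>d/2.\tag{1}$$
The Wendland functions used in [7] are examples. With the unitary Fourier transform $\hat v$, define for $0<\ell\le1$
$$\|v\|_{r,\ell}^2=\int(1+\ell^2|\omega|^2)^r|\hat v(\omega)|^2d\omega,\qquad |u|_{r,\ell}=\inf\{\|v\|_{r,\ell}:v|_\Omega=u\}.$$
For $\ell=1$ these are the norms of $H^r(\mathbb R^d)$ and $H^r(\Omega)$. The scaled kernel $\Phi_\eta=\eta^{-d}\Phi(\cdot/\eta)$ reproduces $H^\tau(\mathbb R^d)$ with the inner product
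$$(v,w)_{\Phi_\eta}=\int\frac{\hat v(\omega)\overline{\hat w(\omega)}}{m(\eta\omega)}\,d\omega .$$
Its norm is equivalent to $\|\cdot\|_{\tau,\eta}$, uniformly in $\eta$.

On a bounded Lipschitz domain $\Omega$, Stein's extension operator $E$ is bounded on $L^1$ and on every $H^r$, $r\ge0$ [16,17]. Consequently, uniformly in $0<\ell\le1$,
$$|u|_{r,\ell}\asymp\|Eu\|_{r,\ell}\asymp\|u\|_{L^2(\Omega)}+\ell^r\|u\|_{H^r(\Omega)}.\tag{2}$$

### 2.2. The SVR problem

Let $X\subset\Omega$ consist of $N$ points, and let $y\in\mathbb R^X$, $\epsilon\ge0$ and $\gamma>0$. The SVR solution $s$ is the unique minimizer over $H^\tau(\mathbb R^d)$ of
$$\frac1N\sum_{x\in X}|y_x-s(x)|_\epsilon+\gamma\|s\|_{\Phi_\eta}^2.\tag{3}$$
The subdifferential optimality condition gives
$$s=\frac1{2\gamma N}\sum_{x\in X}\xi_x\Phi_\eta(\cdot-x),\qquad|\xi_x|\le1,\qquad \xi_x=\operatorname{sign}(y_x-s(x))\ \text{ if }|y_x-s(x)|>\epsilon.\tag{4}$$

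We write $Iy$ for the interpolant of $y$ from the span of the functions $\Phi_\eta(\cdot-x)$, $x\in X$, and $Iu=I(u|_X)$. On $H^\tau(\mathbb R^d)$, the operator $I$ is the $\Phi_\eta$-orthogonal projection onto this span.

### 2.3. The multiscale algorithm

Let $X_k\subset\Omega$ have $N_k$ points, fill distance $h_k$ and minimal distance $q_k$ between distinct points. The sets need not be nested.

**Algorithm 1** [7]. Set $f_0=0$. For $k=1,2,\dots$, given observations $g_k$ on $X_k$:

1. Let $s_k$ minimize (3) with $X=X_k$, $y=g_k-f_{k-1}|_{X_k}$ and parameters $\eta_k,\epsilon_k,\gamma_k$.
2. Set $f_k=f_{k-1}+s_k$.

**Assumption 2.1.**

* **A1.** $\Omega$ is a bounded Lipschitz domain.
* **A2.** $h_{k+1}=\mu h_k$ with $0<\mu\le1/2$, and $h_k\le c_qq_k$. The distance $h_1$ is small enough for Lemma 3.1 below.
* **A3.** $\Phi$ is as in Section 2.1, and $\eta_k=\nu h_k$, where $1/h_1\ge\nu\ge\max\{1,T/\mu\}$ for a fixed $T>0$.

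This assumption is in force throughout. Constants in $\lesssim$ and $\asymp$ may depend on $\Omega,\Phi,c_q,T$ and the smoothness indices. They do not depend on $k,\mu,\nu$ or $h_1$ unless this is stated. We omit the index $k$ when only one level is involved.

Volume comparison gives $N\asymp h^{-d}$, and it shows that a ball of radius $\eta$ contains $O(\nu^d)$ sites. Hence (4) implies, for arbitrary data,
$$\|s_k\|_{L^\infty(\mathbb R^d)}\lesssim1/\gamma_k.\tag{5}$$

## 3. Multiscale SVR for smooth and rough functions

We use the following sampling inequality.

**Lemma 3.1** [18]. *Let $r>d/2$. If the fill distance $h$ of $X$ is below a threshold depending on $\Omega$ and $r$, then $\|u\|_{L^2(\Omega)}\lesssim h^r\|u\|_{H^r(\Omega)}$ for every $u\in H^r(\Omega)$ that vanishes on $X$.*

Together with (2) and the interpolation inequality for $Eu$, this gives for such $u$
$$|u|_{r,h}\lesssim\nu^{-r}|u|_{r,\eta},\qquad|u|_{r',\eta}\lesssim\nu^{r'-r}|u|_{r,\eta}\quad(0\le r'\le r).\tag{6}$$

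Put $\|y\|_X^2=h^d\sum_{x\in X}|y_x|^2$. Fix $\psi\in C_c^\infty(B(0,1/2))$ with $\psi(0)=1$, and set
$$\psi_x=\psi(c_q(\cdot-x)/h),\qquad\mathcal By=\sum_{x\in X}y_x\psi_x.$$
The $\psi_x$ have disjoint supports, and $\mathcal By=y$ on $X$. We have
$$\|v\|_X\lesssim\|v\|_{r,h}\quad(r>d/2),\qquad\nu^{-r}\|\mathcal By\|_{r,\eta}\le\|\mathcal By\|_{r,h}\lesssim\|y\|_X\quad(r\ge0).\tag{7}$$
The first estimate is the Sobolev embedding on disjoint balls around the sites, after scaling to $h=1$. The second follows from the disjoint supports for integer $r$, and then for all $r$ by monotonicity.

**Lemma 3.2.** *There is $t\in(0,\tau-d/2)$, depending only on $\Omega,\Phi,c_q$, such that $\sigma:=\tau+t$ satisfies*
$$\|Iu\|_{\sigma,\eta}\lesssim|u|_{\sigma,\eta}\qquad\text{for all }u\in H^\sigma(\Omega).\tag{8}$$

*Proof.* Put $t_1=(\tau-d/2)/2$ and $r_1=\tau+t_1$. Let $Jv$ be the interpolant of $v|_X$ with minimal $\|\cdot\|_{r_1,\eta}$ norm, and define the linear operator $Qv=E((Jv)|_\Omega)$. We first show that
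$$\|Qv\|_{r,\eta}\lesssim\|v\|_{r,\eta},\qquad r\in\{\tau-t_1,\tau,\tau+t_1\}.\tag{9}$$
Let $v_0$ be the part of $v$ with frequencies $|\omega|\le1/h$. By (7),
$$\|v-v_0\|_X\lesssim\|v-v_0\|_{r,h}\lesssim\nu^{-r}\|v\|_{r,\eta}.$$
Thus $\tilde v=v_0+\mathcal B((v-v_0)|_X)$ interpolates $v$ and satisfies
$$\|\tilde v\|_{r,\eta}\lesssim\|v\|_{r,\eta},\qquad\|\tilde v\|_{r_1,\eta}\lesssim\nu^{r_1-r}\|v\|_{r,\eta}.$$
By minimality, $Jv$ also satisfies the second bound. Since $Jv-\tilde v$ vanishes on $X$, (6) gives $|Jv-\tilde v|_{r,\eta}\lesssim\|v\|_{r,\eta}$. Now (9) follows from (2).

Let $\mathcal H_b$ denote $H^{\tau+b}(\mathbb R^d)$ with the norm
$$[v]_b^2=\int\frac{(1+\eta^2|\omega|^2)^b}{m(\eta\omega)}|\hat v|^2d\omega\asymp\|v\|_{\tau+b,\eta}^2,$$
and let $Q^*$ be the adjoint of $Q$ in $\mathcal H_0$. The spaces $\mathcal H_{t_1}$ and $\mathcal H_{-t_1}$ are dual with respect to the inner product of $\mathcal H_0$. By (9), $Q$ and $Z=Q-Q^*$ are therefore uniformly bounded on $\mathcal H_0$ and $\mathcal H_{t_1}$.

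Both $I$ and $Q$ preserve the values on $X$ and depend only on them. Hence $QI=Q$ and $IQ=I$, and taking adjoints gives $Q^*I=I$. We obtain the Kerzman–Stein identity $(\mathrm{Id}+Z)I=Q$. Therefore
$$AI=(\mathrm{Id}-Z)Q,\qquad A:=\mathrm{Id}-Z^2=\mathrm{Id}+Z^*Z.$$

Let $M\ge2$ be a uniform bound for $A$ on $\mathcal H_0$ and $\mathcal H_{t_1}$. On $\mathcal H_0$ the operator $A$ is self-adjoint with spectrum in $[1,M]$. So $\mathrm{Id}-A/M$ has norm at most $1-1/M$ on $\mathcal H_0$, and at most $2$ on $\mathcal H_{t_1}$. By interpolation of weighted $L^2$ spaces [17, Chapter 5], its norm on $\mathcal H_t$ is at most
$$(1-1/M)^{1-t/t_1}2^{t/t_1}.$$
Fix $t\in(0,t_1)$ so that this is at most $1-1/(2M)$. The Neumann series shows that $A^{-1}$ has norm at most $2$ on $\mathcal H_t$. Since $Q$ and $Z$ are uniformly bounded on $\mathcal H_t$ by interpolation, so is $I=A^{-1}(\mathrm{Id}-Z)Q$. Applying this to $Eu$ proves (8). ∎

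From now on $t$ and $\sigma$ are fixed, and
$$\rho:=\frac t2\Big(1-\frac d{2\tau}\Big)\in(0,t/2).$$
We record four estimates:
$$|u-Iu|_{\sigma,h}\lesssim\nu^{-\sigma}|u|_{\sigma,\eta},\qquad|Iy|_{\sigma,h}\lesssim\|y\|_X,\tag{10}$$
$$\|Iu\|_{\Phi_\eta}\lesssim|u|_{\tau,\eta},\qquad\|Iy\|_{\Phi_\eta}\lesssim\nu^\tau\|y\|_X.\tag{11}$$
The first estimate in (10) follows from (6) and (8), and the first in (11) from the projection property. In each line, the second estimate follows from the first with $u=\mathcal By$, by (7).

The next lemma is a quantitative form of the exact penalty principle [19].

**Lemma 3.3.** *There is $c_*>0$ such that, if $\gamma\|Iy\|_{\Phi_\eta}\le c_*\nu^{-\tau}h^{d/2}$, then the minimizer of (3) satisfies $|y_x-s(x)|\le\epsilon$ on $X$.*

*Proof.* Comparison with $Iy$ in (3) gives $\|s\|_{\Phi_\eta}\le\|Iy\|_{\Phi_\eta}$. By (4) and (7),
$$|\xi_x|=2\gamma N\,|(s,\psi_x)_{\Phi_\eta}|\lesssim\gamma\nu^\tau h^{-d/2}\|Iy\|_{\Phi_\eta}.$$
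For small $c_*$ this forces $|\xi_x|<1$, and (4) gives the claim. ∎

**Theorem 3.4.** *Let Assumption 2.1 hold, let $d/2<\beta\le\tau+\rho$, and put $\bar\tau=\max\{\beta,\tau\}$. There are $\mu_0,c,C>0$, depending only on $\Omega,\Phi,c_q,T,\beta$, for which the following holds whenever $\mu\le\mu_0$.*

*Suppose that $\|f^*\|_{H^\beta(\Omega)}\le R$ and $|g_k-f^*|\le\delta_k$ on $X_k$. For arbitrary cut-offs $\epsilon_k\ge0$, define*
$$B_k=R\nu^{-\beta}\mu^{(k-1)\beta}+\sum_{j=1}^k\mu^{(k-j)\bar\tau}(\delta_j+\epsilon_j).$$
*If*
$$\gamma_kB_k\le c\,\nu^{-\tau-\bar\tau}h_k^{d/2},\qquad k=1,\dots,n,\tag{12}$$
*then*
$$\|f^*-f_n\|_{H^r(\Omega)}\le Ch_n^{-r}B_n,\qquad0\le r\le\beta.$$

*Proof.* Let $F=Ef^*$ and $F_0=0$, and let $F_k$ be the part of $F$ with frequencies $|\omega|\le1/h_k$. Since $h_1\le1/\nu$,
$$\|F-F_k\|_{\beta,h_k}\lesssim Rh_k^\beta\le B_k.\tag{13}$$
On $\Omega$ define
$$u_k=F_k-f_k,\qquad w_k=F_k-f_{k-1}=u_{k-1}+(F_k-F_{k-1}),\qquad U_k=|u_k|_{\sigma,h_k},$$
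with $u_0=0$ and $U_0=0$. These norms are finite because $\sigma<2\tau-d/2$.

Let $r\in\{\bar\tau,\sigma\}$. By (2),
$$\nu^{-r}|w_k|_{r,\eta_k}\lesssim\nu^{-r}\|w_k\|_{L^2(\Omega)}+h_k^r\|w_k\|_{H^r(\Omega)}.$$
Since $1/\nu\le\mu/T$, the term $u_{k-1}$ contributes $O(\mu^rU_{k-1})$ to the right-hand side. For the increment we have $h_k^r\|F_k-F_{k-1}\|_{H^r}\lesssim Rh_k^\beta$, and
$$\nu^{-r}\|F_1\|_{L^2}\lesssim R\nu^{-\beta},\qquad\nu^{-r}\|F_k-F_{k-1}\|_{L^2}\lesssim R\nu^{-\beta}h_{k-1}^\beta\lesssim Rh_k^\beta\quad(k\ge2).$$
Consequently
$$\nu^{-r}|w_k|_{r,\eta_k}\lesssim\mu^rU_{k-1}+B_k.\tag{14}$$

The input at level $k$ is $y=w_k|_{X_k}+z$, where $z=g_k-F_k|_{X_k}$. By (7) and (13), $\|z\|_{X_k}\lesssim B_k$. Thus (11) and (14) give
$$\|Iy\|_{\Phi_{\eta_k}}\lesssim\nu^{\bar\tau}(\mu^{\bar\tau}U_{k-1}+B_k).\tag{15}$$
If $|y_x-s_k(x)|\le\epsilon_k$ on $X_k$, then $s_k=Iw_k+Iz'$ with $\|z'\|_{X_k}\lesssim B_k$. In that case (10) and (14), applied to $u_k=(w_k-Iw_k)-Iz'$, yield
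$$U_k\le C_2(\mu^\sigma U_{k-1}+B_k),\tag{16}$$
with $C_2$ independent of $\mu$ and $c$.

Choose $\mu_0$ with $C_2\mu_0^{t/2}\le1/2$. We prove $U_k\le2C_2B_k$ by induction, starting from $B_0=0$. Since $\mu^{\bar\tau}B_{k-1}\le B_k$, the induction hypothesis and (15) give $\|Iy\|_{\Phi_{\eta_k}}\lesssim\nu^{\bar\tau}B_k$. For sufficiently small $c$, condition (12) allows us to apply Lemma 3.3, so (16) holds. As $\sigma-\bar\tau\ge t/2$,
$$U_k\le\tfrac12\mu^{\bar\tau}U_{k-1}+C_2B_k\le2C_2B_k.$$

Finally, $f^*-f_n=(F-F_n)+u_n$, so $|f^*-f_n|_{\beta,h_n}\lesssim B_n$. This implies the assertion. ∎

**Remark 3.5.** For $\beta=\tau$ and $\delta_k=\epsilon_k=0$, the theorem states that
$$\gamma_k\le\frac cR\,\nu^{-\tau}h_k^{d/2}\mu^{-(k-1)\tau}\quad\Longrightarrow\quad\|f^*-f_n\|_{L^2(\Omega)}\le CT^{-\tau}R\,\mu^{n\tau}.$$
This range contains the range $\gamma_k\le\nu^{-\tau}h_k^d$ of [7, Theorem 3.3] as soon as $Rh_1^{d/2}\le c$. Since $h_1\le\mu/T$, that is automatic under the norm restriction of [7] when $\mu$ is small. The proof also shows that $s_k$ interpolates its input in this range, so the same rate holds for multiscale interpolation on quasi-uniform sets.

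## 4. Multiscale SVR with outliers in the observation data

When outliers are present, the constraints $|\xi_x|\le1$ become active, and Lemma 3.3 no longer applies. We use the following noise model.

**Definition 4.1.** The data at level $k$ are *$(\theta,\Delta,\delta_k)$-admissible* if there are a set $O_k\subset X_k$ and a partition of $X_k$ into groups $\Gamma$ such that
$$\operatorname{diam}\Gamma\le\Delta\eta_k,\qquad\#(\Gamma\cap O_k)\le\theta\,\#\Gamma,\qquad|g_k-f^*|\le\delta_k\ \text{ on }X_k\setminus O_k.$$

The values on $O_k$ are arbitrary. The algorithm knows neither $O_k$ nor the partition. In this section constants may also depend on $\theta<1/2$.

We first study one level. Divide all lengths by $\eta$, and multiply all function values, including $y$ and $\epsilon$, by $\gamma$. The domain becomes $D=\Omega/\eta$, the kernel becomes $\Phi$, and the fill distance becomes $1/\nu$. Formula (4) reads
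$$s=\Phi*a^1,\qquad a^1=\Lambda\sum_{x\in X}\xi_x\boldsymbol\delta_x,\qquad\Lambda=\frac1{2N\eta^d}\asymp\nu^{-d},\tag{17}$$
where $\boldsymbol\delta_x$ is the Dirac measure at $x$. We have $\|u(\eta\,\cdot)\|_{H^r(D)}=\eta^{-d/2}|u|_{r,\eta}$. Hence the rescaled extension operator $E_D$ is uniformly bounded on $L^1$ and $H^r$, and (8) becomes $\|Iu\|_{H^\sigma}\lesssim\|u\|_{H^\sigma(D)}$.

Fix $0\le\chi\in C_c^\infty((-1,1)^d)$ with $\sum_{z\in\mathbb Z^d}\chi(\cdot-z)=1$. For $L\ge1$ put $\chi_z=\chi(\cdot/L-z)$, and define the uniformly local norms
$$\|v\|_{r,*}=\sup_z\|\chi_zv\|_{H^r(\mathbb R^d)},\qquad|u|_{r,*}=\sup_z\|\chi_zu\|_{H^r(D)}.$$
Finite measures belong to $H^{t-\tau}(\mathbb R^d)$, because $\tau-t>d/2$.

**Lemma 4.2.** *One can fix $L$, depending only on $\Omega,\Phi,c_q$, so that every signed measure $a$ on $X$ satisfies the following, with $v=\Phi*a$.*

1. *$\|v\|_{r,*}\lesssim\|a\|_{r-2\tau,*}$ for $r\in\{\tau,\sigma\}$.*
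2. *$\|a\|_{t-\tau,*}\lesssim|u|_{\sigma,*}$ for every $u\in H^\sigma(D)$ with $u=v$ on $X$.*
3. *$\langle a,\chi_z^2v\rangle\ge c_1\|\chi_za\|_{H^{-\tau}}^2-\frac{c_1}2\|a\|_{-\tau,*}^2$ for all $z$.*

*Proof.* Consider the commutator $G_za=\chi_z(\Phi*a)-\Phi*(\chi_za)$. Its Fourier transform is
$$\widehat{G_za}(\omega)=(2\pi)^{-d/2}\int\hat\chi_z(\zeta)\big(m(\omega-\zeta)-m(\omega)\big)\hat a(\omega-\zeta)\,d\zeta.$$
Since $\Phi$ has compact support, $m$ equals its own convolution with a Schwartz function. Writing $\langle\omega\rangle=(1+|\omega|^2)^{1/2}$, we obtain $|\nabla m(\omega)|\lesssim\langle\omega\rangle^{-2\tau}$ from (1). Peetre's inequality then gives
$$\langle\omega\rangle^r|m(\omega-\zeta)-m(\omega)|\lesssim|\zeta|\langle\zeta\rangle^{2\tau+r}\langle\omega-\zeta\rangle^{r-2\tau}.$$
Moreover $\int|\hat\chi_z(\zeta)||\zeta|\langle\zeta\rangle^{2\tau+r}d\zeta\lesssim1/L$. By Young's inequality, $G_z:H^{r-2\tau}\to H^r$ has norm $O(1/L)$. The support conditions imply $G_z(\chi_{z'}a)=0$ for $|z-z'|_\infty\ge3$. Therefore
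$$\|G_za\|_{H^r}\le CL^{-1}\|a\|_{r-2\tau,*},\qquad r\in\{\tau,\sigma\},\tag{18}$$
with $C$ independent of $L$.

By (1), $\|\Phi*(\chi_za)\|_{H^r}\asymp\|\chi_za\|_{H^{r-2\tau}}$. Together with (18), this proves assertion 1.

For assertion 2, note that $\Phi*(\chi_za)$ lies in the range of $I$ and agrees with $\chi_zu-G_za$ on $X$. It thus equals $I(\chi_zu-G_za)$. Lemma 3.2 and (18) give
$$\|\chi_za\|_{H^{t-\tau}}\le C|u|_{\sigma,*}+CL^{-1}\|a\|_{t-\tau,*}.$$
Take the supremum over $z$ and choose $L$ large.

Finally,
$$\langle a,\chi_z^2v\rangle=\langle\chi_za,\Phi*(\chi_za)\rangle+\langle\chi_za,G_za\rangle.$$
Assertion 3 follows from (1) and (18) for large $L$. ∎

The next lemma is the central estimate. Its hypothesis says that the function to be fitted is small compared with $1/\gamma$.

**Lemma 4.3.** *Let $0\le\theta<1/2$. There are $c_0\in(0,1]$ and $C_3>0$, independent of $\mu$, with the following property. For every $\mu\in(0,1/2]$ put*
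$$\kappa=c_0\mu^{\tau-t+d/2}.$$
*Then there is $\Delta\in(0,1)$, independent of $\nu$ and $\eta$, such that, in the rescaled variables, the conditions*

* *$\nu\ge1/\Delta$, $\epsilon\le\Delta$ and $|u|_{\sigma,*}\le\kappa$,*
* *$|y_x-u(x)|\le\Delta$ outside a set $O\subset X$,*
* *$X$ is partitioned into groups $\Gamma$ with $\operatorname{diam}\Gamma\le\Delta$ and $\#(\Gamma\cap O)\le\theta\,\#\Gamma$*

*imply*
$$|u-s|_{0,*}+\mu^\sigma|u-s|_{\sigma,*}\le C_3\,\kappa\,\mu^{\tau+2\rho}.\tag{19}$$

*Proof.* Write $Iu=\Phi*a^0$, and put
$$a=a^0-a^1,\qquad v=\Phi*a=Iu-s.$$
Lemma 4.2 gives $\|a^0\|_{t-\tau,*}\lesssim\kappa$. The support of $\chi_z$ contains $O(\nu^d)$ sites. By (17), the Cauchy–Schwarz inequality and (7), we have $|\langle\chi_za^1,\Psi\rangle|\lesssim\|\Psi\|_{\tau-t,1/\nu}$ for every test function $\Psi$. Hence
$$\|\chi_za^1\|_{H^{t-\tau}}\le\|\chi_za^1\|_{t-\tau,1/\nu}\lesssim1.\tag{20}$$
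It follows that $\|v\|_{\sigma,*}\lesssim1$. In particular, the functions $\varphi_z=\chi_z^2v$ are uniformly Hölder continuous with exponent $b=\min\{1/2,\tau-d/2\}$. Put
$$V=\|a\|_{-\tau,*},\qquad W_z=\|\varphi_z\|_{L^1(D)}.$$

*Step 1: the good sites outweigh the outliers.* On $X$ we have $v=u-s$. If $x\notin O$ and $|v(x)|>2\Delta$, then $y_x-s(x)$ has the sign of $v(x)$ and modulus larger than $\epsilon$. By (4), $\xi_x=\operatorname{sign}v(x)$. Thus
$$\xi_x\varphi_z(x)\ge|\varphi_z(x)|-4\Delta\quad(x\notin O),\qquad\xi_x\varphi_z(x)\ge-|\varphi_z(x)|\quad(x\in O).$$
The oscillation of $\varphi_z$ on a group is $O(\Delta^b)$, so
$$\sum_{x\in\Gamma}\xi_x\varphi_z(x)\ge(1-2\theta)\sum_{x\in\Gamma}|\varphi_z(x)|-C\Delta^b\,\#\Gamma.$$
We sum over the groups meeting $\operatorname{supp}\chi_z$, which contain $O(\nu^d)$ sites in total. The closed balls of radius $1/\nu$ around the sites cover $D$, so we also have
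$$W_z\lesssim\nu^{-d}\sum_{x\in X}|\varphi_z(x)|+\nu^{-b}.$$
Hence, for some $c_3>0$,
$$\langle a^1,\varphi_z\rangle\ge c_3W_z-C\Delta^b.\tag{21}$$

*Step 2: an energy estimate.* Let $\Psi_z=E_D(\varphi_z|_D)$. Then $\|\Psi_z\|_{H^\tau}\lesssim V$ by Lemma 4.2, and $\|\Psi_z\|_{L^1}\lesssim W_z$. Split the frequencies at $1/\mu$, and use $|\hat\Psi_z|\lesssim W_z$ on the low frequencies. This gives
$$\|\Psi_z\|_{H^r}\lesssim\mu^{\tau-r}V+\mu^{-r-d/2}W_z,\qquad0\le r\le\tau.\tag{22}$$
Since $a^0$ is carried by $X\subset D$, we may use (22) with $r=\tau-t$ to obtain
$$\langle a^0,\varphi_z\rangle=\sum_{|z'-z|_\infty\le1}\langle\chi_{z'}a^0,\Psi_z\rangle\le C\kappa\mu^tV+Cc_0W_z.$$
No constant so far depends on $c_0\le1$. Fix $c_0$ so that $Cc_0\le c_3/2$. Combining the last estimate with (21) and assertion 3 of Lemma 4.2 gives
$$c_1\|\chi_za\|_{H^{-\tau}}^2+\frac{c_3}2W_z\le\frac{c_1}2V^2+C\kappa\mu^tV+C\Delta^b.$$

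Set $\Xi=\mu^{-1-d/(2\tau)}$, and choose $\Delta$ with $\Delta^b\le\kappa^2\mu^{2t}$ and $\Delta\le1/\Xi$. Dropping $W_z$ and taking the supremum over $z$ bounds $V$. Reinserting that bound controls $W_z$. The result is
$$V\lesssim\kappa\mu^t=c_0\mu^{\tau+d/2},\qquad W_z\lesssim\kappa^2\mu^{2t}.\tag{23}$$
Now (22) with $r=0$ yields $\|\varphi_z\|_{L^2(D)}\lesssim\kappa\mu^\sigma$. Since $\sum_z\chi_z^2\ge2^{-d}$, we get $|v|_{0,*}\lesssim\kappa\mu^\sigma$.

The function $\chi_z(u-Iu)$ vanishes on $X$ and has $H^\sigma(D)$ norm $O(\kappa)$. By (6), its $L^2(D)$ norm is $O(\nu^{-\sigma}\kappa)$. As $\nu\ge\Xi\ge1/\mu$, we conclude that
$$|u-s|_{0,*}\lesssim\kappa\mu^\sigma.\tag{24}$$

*Step 3: the norm of order $\sigma$.* We split the $H^{t-\tau}$ norm of $\chi_za^1$ at the frequency $\Xi$. On $|\omega|\le\Xi$ we use $a^1=a^0-a$, which gives a contribution $O(\kappa+\Xi^tV)$. On $|\omega|>\Xi$, the inequality $\nu\ge\Xi$ implies
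$$1+\nu^{-2}|\omega|^2\le2\,\Xi^{-2}(1+|\omega|^2).$$
By (20), this part contributes $O(\Xi^{t-\tau})$. Since $\Xi^{-\tau}=\mu^{\tau+d/2}=\kappa\mu^t/c_0$, we obtain from (23)
$$\|a^1\|_{t-\tau,*}\lesssim\kappa+\kappa(\Xi\mu)^t\lesssim\kappa\mu^{-td/(2\tau)}.$$
Lemma 4.2 now gives $|u-s|_{\sigma,*}\lesssim\kappa\mu^{-td/(2\tau)}$. Since $\sigma-td/(2\tau)=\tau+2\rho$, this and (24) prove (19). ∎

We return to the original variables. For $\alpha>0$, let $\mathcal C^\alpha(\Omega)$ be the Hölder–Zygmund space of restrictions of functions in $B^\alpha_{\infty,\infty}(\mathbb R^d)$. The space $H^\beta(\Omega)$ embeds continuously into $\mathcal C^{\beta-d/2}(\Omega)$ [17, Chapter 6].

**Theorem 4.4.** *Let Assumption 2.1 hold, let $0\le\theta<1/2$, and let $0<\alpha\le\tau-d/2+\rho$. There is $\mu_0>0$ such that for every $\mu\le\mu_0$ there are $\Delta,K,C>0$ with the following property. These constants depend only on $\Omega,\Phi,c_q,\theta,\alpha$ and, except for $\mu_0$, on $\mu$.*

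*Suppose that $\nu\ge1/\Delta$, that $\|f^*\|_{\mathcal C^\alpha(\Omega)}\le R$, and that the data are $(\theta,\Delta,\delta_k)$-admissible at the levels $k\le n$. If*
$$\gamma_k^{-1}\ge K\big(R\mu^{(k-1)\alpha}+\delta_k+\epsilon_k\big)\quad(k\le n),\qquad\gamma_{k+1}\le\mu^{-\alpha}\gamma_k\quad(k<n),\tag{25}$$
*then*
$$\|f^*-f_n\|_{L^\infty(\Omega)}\le C/\gamma_n.$$
*In particular, if $\delta_k,\epsilon_k\le\delta$ and $\gamma_k^{-1}=K(R\mu^{(k-1)\alpha}+2\delta)$, then*
$$\|f^*-f_n\|_{L^\infty(\Omega)}\le CK\big(R\,(h_n/h_1)^\alpha+2\delta\big).\tag{26}$$

*Proof.* Put $\chi_{k,z}=\chi_z(\cdot/\eta_k)$ and
$$\mathcal N_k(u)=\eta_k^{-d/2}\sup_z|\chi_{k,z}u|_{\sigma,\eta_k}.$$
This is the norm $|u(\eta_k\,\cdot)|_{\sigma,*}$ at level $k$. The Sobolev embedding gives $\|u\|_{L^\infty(\Omega)}\lesssim\mathcal N_k(u)$.

The support of $\chi_{k+1,z'}$ meets boundedly many of the supports of the $\chi_{k,z}$. Multiplication by $\chi_{k+1,z'}$ is uniformly bounded in $|\cdot|_{\sigma,\eta_{k+1}}$. Using (2), we find
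$$\mathcal N_{k+1}(u)\lesssim\mu^{-d/2}\eta_k^{-d/2}\sup_z\big(\|\chi_{k,z}u\|_{L^2(\Omega)}+\mu^\sigma|\chi_{k,z}u|_{\sigma,\eta_k}\big).$$
Therefore, whenever Lemma 4.3 applies at level $k$ to the rescaled version of a function $w$ on $\Omega$,
$$\mathcal N_{k+1}(w-s_k)\le C_4\,\mu^{\tau-d/2+2\rho}\,\frac\kappa{\gamma_k}\le\frac{\mu^\alpha\kappa}{2\gamma_k}.\tag{27}$$
Here $C_4$ is independent of $\mu$, and we have chosen $\mu_0$ with $C_4\mu_0^\rho\le1/2$. Fix $\mu\le\mu_0$, and take $\kappa$ and $\Delta$ from Lemma 4.3.

Extend $f^*$ to $F\in B^\alpha_{\infty,\infty}(\mathbb R^d)$ with norm at most $2R$. Let $F_0=0$ and $\hat F_k=\phi(\eta_k\,\cdot)\hat F$, where $\phi\in C_c^\infty$ is fixed and equals $1$ near the origin. Then
$$\|F-F_k\|_{L^\infty}\lesssim R\eta_k^\alpha\le R\mu^{(k-1)\alpha},\qquad\|F_1\|_{L^\infty}\lesssim R.$$
After rescaling by $\eta_k$, the function $F_k-F_{k-1}$ has its spectrum in a fixed ball. By Bernstein's inequality, each of its derivatives is bounded by a constant times its supremum norm. Hence
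$$\mathcal N_k(F_k-F_{k-1})\lesssim\mu^{-\alpha}R\mu^{(k-1)\alpha}.$$
By (25), we can choose $K$ so large that, for all $k\le n$,
$$\mathcal N_k(F_k-F_{k-1})\le\frac\kappa{2\gamma_k},\qquad\|F-F_k\|_{L^\infty}+\delta_k+\epsilon_k\le\frac\Delta{\gamma_k}.\tag{28}$$

Let $w_k=F_k-f_{k-1}$ on $\Omega$. We claim that $\mathcal N_k(w_k)\le\kappa/\gamma_k$ for $k\le n$. For $k=1$ this follows from (28). Suppose it holds for $k$. Outside $O_k$, the input $g_k-f_{k-1}$ differs from $w_k$ by at most $\Delta/\gamma_k$, again by (28). Thus Lemma 4.3 applies, and (27) holds with $w=w_k$. If $k<n$, then
$$w_{k+1}=(w_k-s_k)+(F_{k+1}-F_k),$$
and (25), (27) and (28) give $\mathcal N_{k+1}(w_{k+1})\le\kappa/\gamma_{k+1}$. This proves the claim.

Finally, $f^*-f_n=(F-F_n)+(w_n-s_n)$. By (27) and (28), both terms are $O(1/\gamma_n)$ in $L^\infty(\Omega)$. The special choice of $\gamma_k$ satisfies (25), which gives (26). ∎

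Since $\Delta$ does not depend on $\nu$, groups of diameter up to any prescribed multiple of $h_k$ are allowed once $\nu$ is large. The number of outliers may thus be a fixed proportion of $N_k$ at every level. The theorem also covers randomly located outliers.

**Corollary 4.5.** *In the setting of (26), with $\nu\ge8/\Delta$, replace admissibility by the following assumption. At each level the sites belong to $O_k$ independently, with probability at most $p<\theta$, and $|g_k-f^*|\le\delta$ outside $O_k$. Then, with probability at least $1-C'N_ne^{-c'\nu^d}$, estimate (26) holds for all choices of the outlying values. The constants $c',C'>0$ do not depend on $n$, $\nu$ or $h_1$.*

*Proof.* Let $\ell=\Delta\eta_k/2\ge4h_k$. Choose a maximal subset of $X_k$ with mutual distances larger than $\ell$, and assign each site to a nearest chosen point. The resulting groups have diameter at most $\Delta\eta_k$.

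The group of a chosen point $x$ contains all sites within $\ell/2$ of $x$. The closed balls of radius $h_k$ around these sites cover $\Omega\cap B(x,\ell/4)$. This set has measure $\gtrsim\ell^d$, since $\Omega$ is Lipschitz. Hence every group has $\gtrsim(\Delta\nu)^d$ sites.

By Hoeffding's inequality, a group $\Gamma$ contains more than $\theta\,\#\Gamma$ outliers with probability at most $e^{-2(\theta-p)^2\#\Gamma}$. There are $O(N_n)$ groups in total, and a union bound finishes the proof. ∎

## 5. Examples showing sharpness

### 5.1. Exact data

The set $X_1\cup\dots\cup X_j$ has $O(h_j^{-d})$ points. We can therefore divide a fixed cube in $\Omega$ into congruent subcubes of side $\asymp h_j$, at least half of which contain none of these points in their interiors.

Place a scaled smooth bump of height $cRh_j^\beta$ in every empty subcube, with $c$ small. The sum has $H^\beta$ norm at most $R$ and $L^2$ norm $\gtrsim Rh_j^\beta$, and it gives zero data up to level $j$. By this classical argument, no method using these data improves on the order $h_j^\beta$ in Theorem 3.4. A single bump shows in the same way that the uniform orders $h_j^\alpha$ on $\mathcal C^\alpha$ and $h_j^{\beta-d/2}$ on $H^\beta$ are optimal, even without outliers.

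**Proposition 5.1.** *Let $\beta>d/2$ and $R>0$. There is $c>0$ such that, if*
$$\sum_{k>j}\gamma_k^{-1}\le cRh_j^{\beta-d/2}$$
*for some $j$, then there is $f^*\in C_c^\infty(\Omega)$ with $\|f^*\|_{H^\beta(\Omega)}\le R$ for which exact data give*
$$\inf_n\|f^*-f_n\|_{L^2(\Omega)}\gtrsim Rh_j^\beta.$$
*This holds for every choice of cut-offs.*

*Proof.* Let $f^*$ be a scaled bump of norm $R$ in one empty subcube. It is $\gtrsim Rh_j^{\beta-d/2}$ on a set of measure $\gtrsim h_j^d$. Its data vanish up to level $j$, so $s_1=\dots=s_j=0$. By (5), $\|f_n\|_{L^\infty}\lesssim cRh_j^{\beta-d/2}$ for every $n$. For small $c$, we have $|f_n|\le f^*/2$ on that set. ∎

In particular, if $\gamma_k\asymp h_k^{-\lambda}$ with $\lambda>\beta-d/2$, then every ball of $H^\beta(\Omega)$ centred at the origin contains a target for which Algorithm 1 does not converge.

### 5.2. Data with outliers

The restriction $\theta<1/2$ is necessary for every method. Suppose that the groups have even cardinality, and that the data equal $0$ on one half of each group and a constant $\upsilon\ne0$ on the other half. These data are admissible with $\theta=1/2$ for both $f^*=0$ and $f^*=\upsilon$.

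The bound $C/\gamma_n$ in Theorem 4.4 cannot be improved either.

**Proposition 5.2.** *Fix a continuous target, any parameters, any data and a site $x_0\in X_n$. The level-$n$ observation at $x_0$ can be changed so that*
$$\|f^*-f_n\|_{L^\infty(\Omega)}\ge c_\nu/\gamma_n,$$
*where $c_\nu>0$ depends only on $\Omega,\Phi,c_q$ and $\nu$.*

*Proof.* Use the rescaled variables of Section 4 at level $n$. By (5), the local solution is bounded independently of the data. A sufficiently large positive or negative observation at $x_0$ therefore forces $\xi_{x_0}=1$ or $\xi_{x_0}=-1$, respectively.

The difference of the two local solutions is $v=\Phi*a$, where $a(\{x_0\})=2\Lambda$. Apply assertion 2 of Lemma 4.2 to the rescaled bump interpolant $u=\mathcal B(v|_X)$. This gives
$$2\Lambda=\langle a,\psi_{x_0}\rangle\le C_\nu\|a\|_{t-\tau,*}\le C_\nu'\max_X|v|.$$
In the original variables, the two outputs $f_n$ thus differ by at least $2c_\nu/\gamma_n$ at some site. One of them has the stated error. ∎

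With $\gamma_n\le\nu^{-\tau}h_n^d$, as in [7], one outlier can therefore cause an error of order at least $h_n^{-d}$. More generally, consider the parameter sequences $\gamma_k\asymp h_k^{-\lambda}$ on a ball of $H^\beta(\Omega)$. Proposition 5.1 excludes $\lambda>\beta-d/2$. Proposition 5.2 shows that every $\lambda<\beta-d/2$ loses the optimal uniform order after one outlier. At the remaining value $\lambda=\beta-d/2$, Theorem 4.4 attains this order under its stated hypotheses, for every local outlier fraction below one half.
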